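\documentclass[10pt,a4paper,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\rmd}{\mathrm{d}}
\DeclareMathOperator{\supp}{supp}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{Free indecomposability of the Fuss-Catalan distributions\\ and their distance to free convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which Fuss-Catalan distributions $\mu(p,r)$, $p\geq1$, $0<r\leq p$, are indecomposable for the free additive convolution. In particular, for $p\geq2$ each of them is either freely infinitely divisible or freely indecomposable. For the indecomposable ones we bound the Kolmogorov distance to any $\nu_1\boxplus\nu_2$ from below by a power of the smaller of the truncated variances of $\nu_1$ and $\nu_2$. The exponent is optimal, except for $r=p/2$, $1<p<2$, where it is optimal up to an arbitrarily small loss.
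\end{abstract}

\section{Introduction}

For real $p\geq1$ and $0<r\leq p$ the \textit{Fuss-Catalan} (or \textit{Raney}) \textit{numbers}
\[
A_k(p,r)=\frac{r}{kp+r}\binom{kp+r}{k},\qquad k\geq0,
\]
are the moments of a compactly supported probability measure $\mu(p,r)$ on $[0,\infty)$, see \cite{Mlot}. This family contains $\mu(1,1)=\delta_1$, the arcsine law $\mu(1,\frac12)$, the Marchenko-Pastur law $\mu(2,1)$ and the shifted semicircle law $\mu(2,2)$. Every member other than $\delta_1$ is supported on an interval and has a density $W_{p,r}$ which is positive and analytic inside that interval \cite{FL,Mlot}. M{\l}otkowski, Sakuma and Ueda, completing a result of \cite{Mlot}, found the members which are infinitely divisible for the free additive convolution $\boxplus$:

\begin{prop}[Theorem 1.3 in \cite{MSU}]\label{prop:MSU}
The measure $\mu(p,r)$ is freely infinitely divisible exactly when $r\leq\min\{p/2,p-1\}$ or $1\leq p=r\leq2$. It is freely self-decomposable exactly in the second case.
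\end{prop}

We ask how much divisibility survives for the other parameters. The least one can require is that $\mu(p,r)$ be \textit{freely decomposable}, that is, equal to $\nu_1\boxplus\nu_2$ with neither factor a point mass. A measure which is neither freely decomposable nor a point mass is \textit{freely indecomposable}.

Measures with a singular continuous part are freely indecomposable by Belinschi \cite{Bel}, and so are measures with two atoms and no mass between them, by Bercovici and Wang \cite{BW}. Neither criterion applies to $\mu(p,r)$. Chistyakov and G\"otze \cite{CG} and Williams \cite{Wil} developed the general factorization theory. They also used subordination functions on a real half-line (\cite[Section~8]{CG}, for sufficient conditions of indecomposability, and \cite[Theorem~3.2]{Wil}), and Section~3.1 starts from this idea. Bao, Erd\H{o}s and Schnelli \cite{BES} showed that free convolutions have square-root edges when both factors are of Jacobi type, whereas here nothing may be assumed about the factors. Our constructions of factors follow Bercovici and Voiculescu \cite{BV95}, who perturbed an $R$-transform to disprove the free Cram\'er theorem.

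\subsection{Main results}
Our first result is a complete classification.

\begin{thm}\label{thm:class}
Let $p\geq1$, $0<r\leq p$. Then $\mu(p,r)$ is freely indecomposable if and only if one of the following holds:
\begin{enumerate}
\item $p/2<r<p$, or $p=1$ and $r<1/2$;
\item $r=p>2$;
\item $r=p/2$ and $1<p<2$.
\end{enumerate}
If $p>1$ and $p-1<r<p/2$, then $\mu(p,r)$ has a free Poisson factor, although it is not freely infinitely divisible.
\end{thm}

Thus $\mu(p,p)$, which is freely self-decomposable up to $p=2$, has no nontrivial factorization at all once $p>2$. More generally, for $p\geq2$ the range in Proposition~\ref{prop:MSU} does not grow if infinite divisibility is weakened to decomposability.

Next we measure how far the indecomposable laws are from free convolutions. Let $d$ be the Kolmogorov distance, and let
\[
V(\nu):=\inf_{a\in\R}\int_\R\min\{1,(t-a)^2\}\,\nu(\rmd t)
\]
be the truncated variance, which vanishes only for point masses. For $0<v<1$ put
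\[
D_\mu(v):=\inf\{d(\mu,\nu_1\boxplus\nu_2):\ V(\nu_1)\geq v,\ V(\nu_2)\geq v\},
\]
where $\nu_1,\nu_2$ are otherwise arbitrary probability measures on $\R$.

\begin{thm}\label{thm:dist}
Let $\mu=\mu(p,r)$. In the three cases of Theorem~\ref{thm:class} we have, respectively, as $v\to0$:
\begin{enumerate}
\item $D_\mu(v)\asymp v$;
\item $D_\mu(v)\asymp v^{(p+1)/(p-1)}$;
\item $c_\kappa v^{\kappa}\leq D_\mu(v)\leq Cv^{(p+2)/p}$ for every $\kappa>(p+2)/p$, with $c_\kappa>0$.
\end{enumerate}
\end{thm}

The first two lower bounds come from a general theorem, which depends only on the mass near the edge.

\begin{thm}\label{thm:general}
Let $\mu$ be a probability measure on $[0,\infty)$ with $\mu([0,t])\sim mt^\alpha$ as $t\to0^+$, where $m>0$. Then there is $c>0$ such that for all $0<v<1$
\[
D_\mu(v)\geq cv\quad\text{if }\tfrac12<\alpha<1,\qquad\qquad
D_\mu(v)\geq cv^{\alpha/(2-\alpha)}\quad\text{if }1<\alpha<\tfrac32 .
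\]
In particular, $\mu$ is freely indecomposable for these $\alpha$.
\end{thm}

By Theorem~\ref{thm:dist} these exponents are optimal for each such $\alpha$. The conclusion fails at $\alpha=\frac12$ and $\alpha=\frac32$, as $\mu(2,1)$ and $\mu(2,2)$ show. We know of no earlier quantitative bounds of this kind.

Section~2 collects the tools. In Section~3 we prove Theorem~\ref{thm:general}, using an inequality which holds to the left of the support of any nontrivial free convolution, and a way of removing outliers from a free convolution by modifying its factors. Section~4 treats $\mu(p,p)$ and Section~5 the case $r<p$.

We write $\calP(I)$ for the probability measures on $I$ and $\C^\pm$ for the open half-planes. The letters $c,C$ stand for positive constants which may change from line to line. They may depend on $\mu$ and on the integer $N$ below, but never on $\nu_1,\nu_2$. The notation $f\asymp g$ means $cg\leq f\leq Cg$.

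\section{Preliminaries}
\subsection{Transforms and subordination}
For $\nu\in\calP(\R)$ let $G_\nu(z)=\int(z-t)^{-1}\nu(\rmd t)$ and $F_\nu=1/G_\nu$. We use the following facts from \cite{BV93}. The functions $F_\nu$ are exactly the analytic maps $F:\C^+\to\C^+$ with $F(iy)/(iy)\to1$ as $y\to\infty$. Equivalently,
\begin{equation}\label{eq:nev}
F(z)=b+z+\int_\R\frac{1+tz}{t-z}\,\chi(\rmd t),
\end{equation}
with a unique real $b$ and finite positive measure $\chi$. Here $\chi=0$ only for point masses. The Voiculescu transform $\varphi_\nu(w)=F_\nu^{-1}(w)-w$ is defined in a truncated cone at infinity, determines $\nu$, and is additive under $\boxplus$. It extends to $\C^+$ when $\nu$ is freely infinitely divisible. All these functions are defined in $\C^-$ by reflection.

If $\nu=\nu_1\boxplus\nu_2$, then there are functions $\omega_1,\omega_2$ of the form \eqref{eq:nev} such that
\begin{equation}\label{eq:sub}
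F_\nu(z)=F_{\nu_1}(\omega_1(z))=F_{\nu_2}(\omega_2(z)),\qquad
\omega_1(z)+\omega_2(z)=z+F_\nu(z),\qquad z\in\C^+,
\end{equation}
see \cite{Bia} and \cite[Theorem~2.1]{CG}. In particular $\Im\omega_j(z)\geq\Im z$.

\subsection{Distances and compound free Poisson distributions}
By \cite[Proposition~4.13]{BV93},
\begin{equation}\label{eq:BV}
d(\nu_1\boxplus\nu_2,\nu_1'\boxplus\nu_2')\leq d(\nu_1,\nu_1')+d(\nu_2,\nu_2'),
\end{equation}
and the same holds for the L\'evy distance. The functions $\min\{1,(t-a)^2\}$ are uniformly bounded, uniformly Lipschitz and of total variation $2$. Hence $V$ is weakly continuous and $|V(\nu)-V(\nu')|\leq2d(\nu,\nu')$.

For a finite measure $\Lambda$ with compact support, the compound free Poisson law $\Pi(\Lambda)$ is the weak limit of $((1-\Lambda(\R)/n)\delta_0+\Lambda/n)^{\boxplus n}$. It is compactly supported and freely infinitely divisible, and
\begin{equation}\label{eq:poisson}
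\varphi_{\Pi(\Lambda)}(w)=\int\frac{xw}{w-x}\,\Lambda(\rmd x),\qquad
\Im\varphi_{\Pi(\Lambda)}(w)=-I_\Lambda(w)\Im w,\quad\text{where }
I_\Lambda(w):=\int\frac{x^2\Lambda(\rmd x)}{|w-x|^2}.
\end{equation}
From \eqref{eq:BV} we get
\begin{equation}\label{eq:rank}
d(\mu\boxplus\Pi(\Lambda),\mu)\leq\Lambda(\R),\qquad\mu\in\calP(\R).
\end{equation}
For $0<\ell<1$ and $\eta>0$ the free Poisson law $\Pi(\ell\delta_\eta)$ has mass $1-\ell$ at $0$ and mass $\ell$ on $[\eta(1-\sqrt\ell)^2,\eta(1+\sqrt\ell)^2]$. So $V(\Pi(\ell\delta_\eta))\asymp\ell$ as $\ell\to0$ with $\eta$ fixed.

\subsection{Fuss-Catalan distributions and their factors}
For $0<r<1$ we have $W_{1,r}(x)=\pi^{-1}\sin(r\pi)x^{r-1}(1-x)^{-r}$ on $(0,1)$, see \cite{Mlot}. Together with the parametrization of the density for $p>1$ in \cite[Proposition~2.1]{FL}, this gives, as $x\to0^+$,
\begin{equation}\label{eq:edge}
W_{p,r}(x)\sim\frac{\sin(r\pi/p)}{\pi}\,x^{r/p-1}\quad(r<p),\qquad
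W_{p,p}(x)\sim\frac{\sin(\pi/p)}{\pi}\,x^{1/p}\quad(p>1).
\end{equation}
The generating function $\sum_kA_k(p,r)\zeta^k$ equals $B^r$, where $B=1+\zeta B^p$, see \cite{Mlot}. Therefore
\begin{equation}\label{eq:param}
F_{\mu(p,r)}(z(B))=w(B),\qquad z(B):=\frac{B^p}{B-1},\quad w(B):=\frac{B^{p-r}}{B-1},
\end{equation}
for $B$ near $1$. By analytic continuation this also holds for $0<B<1$, where $z(B)$ runs over $(-\infty,0)$. For $B=te^{i\theta}$ and $B^a=t^ae^{ia\theta}$ we have
\begin{equation}\label{eq:im}
\Im\frac{B^a}{B-1}=\frac{t^a\,\bigl(t\sin((a-1)\theta)-\sin(a\theta)\bigr)}{|B-1|^2}.
\end{equation}

\begin{lem}\label{lem:factor}
Let $U=\{te^{i\theta}:t_0<t<T,\ 0<\theta<\theta_0\}$, where $0\leq t_0<1<T<\infty$ and $0<\theta_0<2\pi$, and assume $\Im w<0$ on $U$. Let $\sigma,\tau$ be compactly supported and freely infinitely divisible. Suppose that
\[
Z(B):=z(B)+\varphi_\tau(w(B))-\varphi_\sigma(w(B))
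\]
extends continuously to $\overline U\setminus\{1\}$, with $\Im Z\geq0$ on $\partial U\setminus\{1\}$. Then $\mu(p,r)\boxplus\tau=\nu\boxplus\sigma$ for some $\nu\in\calP(\R)$.
\end{lem}

\begin{proof}
Since $\varphi_\sigma,\varphi_\tau$ are analytic at infinity, both $Z$ and $w$ have at $B=1$ a simple pole of residue $1$. By the boundary condition, $Z:U\cap Z^{-1}(\C^-)\to\C^-$ is proper, so it takes every value equally often. Away from $B=1$ the function $Z$ is bounded. Hence for large $y$ the value $-iy$ is taken exactly once, at a point with $B-1\sim i/y$, and our map is biholomorphic.

Now $F:=w\circ Z^{-1}$ maps $\C^-$ into itself and $F(-iy)/(-iy)\to1$. So $F=F_\nu$ for some $\nu\in\calP(\R)$, and by \eqref{eq:param} we have $\varphi_\nu=\varphi_{\mu(p,r)}+\varphi_\tau-\varphi_\sigma$.
\end{proof}

If in this lemma $\sigma$ and $\tau$ tend weakly to $\delta_0$, then $\nu\to\mu(p,r)$ weakly, by \eqref{eq:BV} for the L\'evy distance. In that case
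\begin{equation}\label{eq:cofactor}
V(\nu)\to V(\mu(p,r)).
\end{equation}

\section{Free convolutions near the edge of the support}

\subsection{An inequality outside the support}
Suppose that $\supp\nu$ is bounded below. To the left of the support $F_\nu$ is analytic and negative, and $F'_\nu\geq1$. For $x<\min\supp\nu$ put
\[
K_N(\nu,x):=(F_\nu^{-1})^{(N)}(F_\nu(x))=\Bigl(\frac1{F_\nu'(x)}\frac{\rmd}{\rmd x}\Bigr)^Nx .
\]
For example $K_2=-F''/(F')^3$ and $K_3=(3(F'')^2-F'F''')/(F')^5$.

\begin{prop}\label{prop:ineq}
For each $N\geq3$ there is $C_N$, depending only on $N$, with the following property. If $\nu=\nu_1\boxplus\nu_2$ has support bounded below and $V(\nu_1),V(\nu_2)\geq v>0$, then
\[
K_N(\nu,x)\leq C_N\Bigl(\frac{\max\{1,F_\nu(x)^2\}}{v}\Bigr)^{N-2}|K_2(\nu,x)|^{N-1},\qquad x<\min\supp\nu .
\]
\end{prop}

\begin{proof}
Let $H=(-\infty,\min\supp\nu)$. By \eqref{eq:sub} the measures representing $\omega_1$ and $\omega_2$ in \eqref{eq:nev} add up to the one representing $F_\nu$, which vanishes on $H$. So $\omega_j$ extends analytically to $H$, with real values and $\omega_j'\geq1$. Then $G_{\nu_j}=G_\nu\circ\omega_j^{-1}$ extends with real values across the half-line $\omega_j(H)$, which therefore lies to the left of $\supp\nu_j$. Fix $x\in H$, and put $w=F_\nu(x)$ and $x_j=\omega_j(x)$. Near $w$ we have
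\begin{equation}\label{eq:inverse}
F_\nu^{-1}=F_{\nu_1}^{-1}+F_{\nu_2}^{-1}-\mathrm{id}.
\end{equation}

First we bound $a_j:=F'_{\nu_j}(x_j)$. Put $M=\max\{1,w^2\}$. Under $\nu_j$ the function $X(t)=|w|/(t-x_j)$ has mean $1$ and second moment $a_j$, and $t-x_j-|w|=|w|(1-X)/X$. Considering separately $|X-1|\leq\frac12$ and $|X-1|>\frac12$ we get
\[
\min\{1,(t-x_j-|w|)^2\}\leq4M(X-1)^2 .
\]
Hence $a_j-1\geq v/(4M)$. On the other hand \eqref{eq:inverse} gives $1/a_1+1/a_2-1>0$, that is, $(a_1-1)(a_2-1)<1$. As $v\leq1$, we obtain
\begin{equation}\label{eq:aj}
a_j\leq5M/v,\qquad j=1,2 .
\end{equation}

Now fix $j$ and write $F_{\nu_j}(x_j+\zeta/a_j)=w+\zeta+\sum_{k\geq2}b_k\zeta^k$. If $\chi_j\neq0$ represents $F_{\nu_j}$ in \eqref{eq:nev}, then $\chi_j$ is supported to the right of $x_j$, and
\[
b_k=a_j^{-k}\int\frac{1+t^2}{(t-x_j)^{k+1}}\,\chi_j(\rmd t)>0 .
\]
By H\"older's inequality $b_k\leq b_2L^{k-2}$ for $2\leq k\leq N$, where $L=(b_N/b_2)^{1/(N-2)}$.

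The $N$-th coefficient $e_N$ of the series inverse to $\zeta+\sum b_k\zeta^k$ is $-b_N$ plus a universal linear combination of products $b_{k_1}\cdots b_{k_n}$ with $n\geq2$ and $\sum(k_i-1)=N-1$. Such a product is at most $b_2^nL^{N-1-n}$. Therefore
\[
e_N\leq b_2^{N-1}\Bigl(-(L/b_2)^{N-2}+C_N\sum_{n=2}^{N-1}(L/b_2)^{N-1-n}\Bigr)\leq C_N'\,b_2^{N-1},
\]
because a polynomial with negative leading coefficient is bounded above on $(0,\infty)$.

For both factors $(F_{\nu_j}^{-1})''(w)=-2b_2/a_j$ is negative. So \eqref{eq:inverse} yields $2b_2/a_j\leq|K_2(\nu,x)|$, and
\[
(F_{\nu_j}^{-1})^{(N)}(w)=N!\,e_N/a_j\leq C_N''\,a_j^{N-2}|K_2(\nu,x)|^{N-1}.
\]
It remains to add these inequalities for $j=1,2$ and to use \eqref{eq:aj}.
\end{proof}

\subsection{Removing outliers}
A free convolution which is close to $\mu\in\calP([0,\infty))$ may have a little mass everywhere on the negative half-line, and then Proposition~\ref{prop:ineq} says nothing. We will remove this mass by changing the factors. We need a standard estimate of the spectrum, of the kind used by Lehner \cite{Leh}.

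\begin{lem}\label{lem:support}
Let $\nu_1,\nu_2\in\calP(\R)$ have compact supports, let $u_j<\min\supp\nu_j$ and $h>0$. If $\int(t-u_j)^{-1}\nu_j(\rmd t)\leq1/h$ for $j=1,2$, then $\nu_1\boxplus\nu_2$ is supported in $[u_1+u_2+h,\infty)$.
\end{lem}

\begin{proof}
On $L^2(\nu_j)$ let $S_j$ be multiplication by $t-u_j$ and $P_j$ the projection onto the constants. The Cauchy-Schwarz inequality gives $S_j\geq hP_j$. On the free product of the two spaces, $P_j$ acts as the projection onto the span of the vacuum and of the tensors whose first factor does not come from $L^2(\nu_j)$. Hence $P_1+P_2\geq1$ and $S_1+S_2\geq h$.
\end{proof}

For $z=x+iy\in\C^+$ and $t\in\R$ let $\theta_z(t):=\arg\frac1{t-z}\in(0,\pi)$, so that
\begin{equation}\label{eq:angle}
\cot\theta_z(t)=\frac{t-x}{y},\qquad \frac{y}{t-z}=e^{i\theta_z(t)}\sin\theta_z(t).
\end{equation}
Put $M_k(\nu,z):=\int\theta_z^k\,\rmd\nu$.

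\begin{prop}\label{prop:outliers}
There are absolute constants $c_0,C_0>0$ with the following property. Let $\nu=\nu_1\boxplus\nu_2$ and $z=x+iy\in\C^+$, and suppose that $M_3(\nu,z)\leq c_0M_2(\nu,z)$. Then there are $\nu_1',\nu_2'\in\calP(\R)$ with
\[
d(\nu_j,\nu_j')\leq C_0M_3(\nu,z),\qquad \supp(\nu_1'\boxplus\nu_2')\subset[x-y,\infty).
\]
\end{prop}

\begin{proof}
In this proof all constants are absolute and $c_0$ is sufficiently small. Write $M_k=M_k(\nu,z)$, $G=G_\nu(z)$, $F=1/G$, $\omega_j(z)=x_j+iy_j$ and $\vartheta=\arg(-G)\in(0,\pi)$. In integrals against $\nu$ the letter $\theta$ means $\theta_z$, and in integrals against $\nu_j$ it means $\theta_{\omega_j(z)}$.

\emph{Step 1: the angle $\vartheta$ is small.} From $M_2^2\leq M_1M_3$ we get $M_2\leq c_0M_1$. Since $\sin\theta\cos\theta\geq\theta-\theta^3$ and $\theta^2-2\theta^3\leq\sin^2\theta\leq\theta^2$ on $(0,\pi)$, formula \eqref{eq:angle} gives
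\begin{equation}\label{eq:ImG}
-y\Re G\geq M_1/2,\qquad M_2/2\leq y|\Im G|\leq M_2 .
\end{equation}
Thus $\vartheta\leq2M_2/M_1\leq\pi/8$ and $\vartheta^2M_1\leq4M_3$.

\emph{Step 2: an additive nonnegative quantity.} For a smooth function $f$ put
\[
L_f(\theta)=f(\vartheta)\cos(\theta-\vartheta)+f'(\vartheta)\sin(\theta-\vartheta).
\]
Then
\begin{equation}\label{eq:taylor}
f(\theta)-L_f(\theta)=\int_\vartheta^\theta(f''+f)(s)\sin(\theta-s)\,\rmd s .
\end{equation}
By \eqref{eq:angle} we have $\int e^{i(\theta-\vartheta)}\sin\theta\,\rmd\nu=y|G|$. By \eqref{eq:sub} the same holds for $\nu_j$, with $y_j$ in place of $y$. Hence
\begin{equation}\label{eq:linear}
\int L_f(\theta)\sin\theta\,\rmd\nu=y|G|f(\vartheta),\qquad
\int L_f(\theta)\sin\theta\,\rmd\nu_j=y_j|G|f(\vartheta).
\end{equation}

Take $f(\theta)=\theta/\sin\theta$ and put $\Delta(\theta)=\theta-L_f(\theta)\sin\theta$. We claim that
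\begin{equation}\label{eq:Delta}
\Delta(\theta)\asymp\theta(\theta-\vartheta)^2,\qquad0<\theta<\pi .
\end{equation}
Indeed, $f$ is convex and $f\geq1$, so $f''+f\geq1$. Since $f''+f$ is bounded on $(0,\pi/2]$, the claim for $\theta\leq\pi/2$ follows from \eqref{eq:taylor}. For $\theta\geq\pi/2$ we have $\Delta\geq c\sin\theta$ by \eqref{eq:taylor}, and $|\Delta-\theta|\leq C\sin\theta$ by definition. Together these give $\Delta\asymp1$, which proves the claim.

Next we use the integrated form of subordination,
\begin{equation}\label{eq:potential}
\int\theta\,\rmd\nu_1+\int\theta\,\rmd\nu_2=\int\theta\,\rmd\nu+\vartheta .
\end{equation}
To check it, note that $M_1(\nu,\cdot)$ is the imaginary part of a primitive of $-G_\nu$. So, as a function of $z\in\C^+$, the difference of the two sides is the imaginary part of an analytic function with derivative $-G(\omega_1'+\omega_2'-1)-G'/G=-GF'-G'/G=0$. The difference is therefore constant, and it is zero because all four terms tend to $\pi/2$ as $z\to i\infty$.

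We also have $y_1+y_2=y+\Im F$ and $|G|f(\vartheta)\Im F=\vartheta$. Now \eqref{eq:linear}--\eqref{eq:potential} and Step~1 give
\begin{equation}\label{eq:additive}
\int\Delta(\theta)\,\rmd\nu_1+\int\Delta(\theta)\,\rmd\nu_2=\int\Delta(\theta)\,\rmd\nu\leq C(M_3+\vartheta^2M_1)\leq CM_3 ,
\end{equation}
and both terms on the left are nonnegative.

\emph{Step 3: truncation.} Let $E_j=[x_j+y_j,\infty)$, which is the set where $\theta_{\omega_j(z)}\leq\pi/4$. Off $E_j$ we have $\Delta\geq c$, so
\begin{equation}\label{eq:mass}
\nu_j(\R\setminus E_j)\leq CM_3 .
\end{equation}
Let $g(\theta)=1/\cos\theta$. Then
\[
\mathbf 1_{(0,\pi/4]}(\theta)\tan\theta\leq L_g(\theta)\sin\theta+C\Delta(\theta),\qquad0<\theta<\pi .
\]
For $\theta\leq\pi/4$ this follows from \eqref{eq:taylor} and \eqref{eq:Delta}, and for $\theta>\pi/4$ from the boundedness of $L_g$. Put $h=|F|\cos\vartheta=-\Re F>0$. Integrating, and using \eqref{eq:linear} and \eqref{eq:additive}, we obtain
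\begin{equation}\label{eq:tan}
\int_{E_j}\tan\theta\,\rmd\nu_j\leq\frac{y_j}{h}+CM_3 .
\end{equation}
Moreover $\int\sin^2\theta\,\rmd\nu_j=y_j|\Im G|$ and $y\leq y_j$. So by \eqref{eq:mass} and \eqref{eq:ImG}
\begin{equation}\label{eq:tan2}
\frac{y}{y_j}\int_{E_j}\tan^2\theta\,\rmd\nu_j\geq y|\Im G|-CM_3\geq\frac{M_2}2-CM_3 .
\end{equation}

Set $u_j=x_j-y/2$. For $t\in E_j$ we have $t-x_j\geq y$, whence
\[
\frac{y_j}{t-u_j}\leq\frac{y_j}{t-x_j}-\frac{yy_j}{3(t-x_j)^2}=\tan\theta-\frac{y}{3y_j}\tan^2\theta .
\]
By \eqref{eq:tan}, \eqref{eq:tan2} and the assumption $M_3\leq c_0M_2$,
\[
\int_{E_j}\frac{\nu_j(\rmd t)}{t-u_j}\leq\frac1h+\frac{CM_3-M_2/6}{y_j}<\frac1h .
\]
Define $\nu_j'$ by moving all the mass of $\nu_j$ outside $[x_j+y_j,R]$ to the point $R$. For large $R$ the moved mass is at most $C_0M_3$ by \eqref{eq:mass}, and $\int(t-u_j)^{-1}\nu_j'(\rmd t)\leq1/h$. Finally $u_1+u_2+h=x-y$ by \eqref{eq:sub}, so Lemma~\ref{lem:support} completes the proof.
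\end{proof}

\subsection{Lower bounds}
In this subsection $\mu\in\calP([0,\infty))$ satisfies
\begin{equation}\label{eq:hyp}
\mu([0,t])\sim mt^\alpha\quad(t\to0^+),\qquad m>0,\quad0<\alpha<2,\quad\alpha\neq1,
\end{equation}
and $\gamma:=|1-\alpha|$. For $k+1>\alpha$, dominated convergence gives, as $\rho\to0^+$,
\begin{equation}\label{eq:Gasym}
-G_\mu^{(k)}(-\rho)=(k+1)!\int_0^\infty\frac{\mu([0,t])}{(t+\rho)^{k+2}}\,\rmd t\sim m\,\Gamma(\alpha+1)\Gamma(k+1-\alpha)\rho^{\alpha-1-k}.
\end{equation}
If $\alpha<1$, then $G_\mu$ and all its derivatives behave like those of a negative multiple of $(-x)^{-\gamma}$. If $\alpha>1$, then $G_\mu(0^-)$ is finite and negative, and $F_\mu^{(k)}=-G_\mu^{(k)}/G_\mu^2+O(\rho^{2\gamma-k})$ at $-\rho$ for $k\geq1$. In both cases there is $m'>0$ such that
\begin{equation}\label{eq:Fasym}
F_\mu^{(k)}(-\rho)\sim m'\,\Gamma(k-\gamma)\rho^{\gamma-k},\qquad k\geq1 .
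\end{equation}

\begin{prop}\label{prop:lower}
Assume \eqref{eq:hyp} and let $N\geq3$. There are $C,\lambda_0,\rho_0>0$ such that the following holds for $0<\lambda\leq\lambda_0$, $0<\rho\leq\rho_0$ and $\varepsilon:=\lambda^3\rho^\alpha$. If $d(\mu,\nu_1\boxplus\nu_2)\leq\varepsilon$ and $V(\nu_1),V(\nu_2)\geq v>0$, then either $v\leq C\varepsilon$ or
\begin{equation}\label{eq:main}
K_N(\mu,-3\rho)\leq C\lambda^3\rho^{1-N\gamma}+Cv^{2-N}\rho^{(N-1)(1-2\gamma)} .
\end{equation}
\end{prop}

\begin{proof}
Let $\nu=\nu_1\boxplus\nu_2$ and $z=-\rho+i\lambda\rho$, with $\lambda_0\leq1$. For $t\geq0$ we have $\theta_z(t)\asymp\lambda\rho/(t+\rho)$, so \eqref{eq:Gasym} gives $M_k(\mu,z)\asymp\lambda^k\rho^\alpha$ for $k=2,3$. Since $\theta_z$ is monotone, $|M_k(\nu,z)-M_k(\mu,z)|\leq\pi^k\varepsilon$. Thus for small $\lambda_0$ we have $M_3(\nu,z)\leq C\varepsilon$ and $M_2(\nu,z)\geq c\varepsilon/\lambda$, and Proposition~\ref{prop:outliers} applies. By \eqref{eq:BV} we get a measure $\nu'=\nu_1'\boxplus\nu_2'$ with
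\[
\supp\nu'\subset[-2\rho,\infty),\qquad d(\nu',\mu)\leq C\varepsilon,\qquad V(\nu_j')\geq v-C\varepsilon .
\]
We may assume $V(\nu_j')\geq v/2$ for $j=1,2$, as otherwise the first alternative holds.

On the disc $|\zeta+3\rho|\leq\rho/2$, integration by parts gives $|G_{\nu'}-G_\mu|\leq C\varepsilon/\rho=C\lambda^3\rho^{\alpha-1}$. On the same disc $|G_\mu|\geq|\Re G_\mu|\geq c|G_\mu(-\rho)|\geq c\rho^{\alpha-1}$. So, for small $\lambda_0$,
\[
|F_{\nu'}-F_\mu|\leq C\lambda^3\rho^{\alpha-1}|G_\mu(-\rho)|^{-2}\leq C\lambda^3\rho^\gamma
\]
there. In particular $F_{\nu'}(-3\rho)$ is bounded.

By Cauchy's estimates the numbers $f_k=\rho^{k-\gamma}F^{(k)}(-3\rho)$, $1\leq k\leq N$, computed for $\nu'$ and for $\mu$ differ by $O(\lambda^3)$. By \eqref{eq:Fasym} they are bounded and $f_1\geq c$. Since $\rho^{n\gamma-1}K_n(\cdot,-3\rho)$ is a fixed polynomial in $1/f_1,f_2,\dots,f_n$, we conclude that
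\[
|K_2(\nu',-3\rho)|\leq C\rho^{1-2\gamma},\qquad|K_N(\nu',-3\rho)-K_N(\mu,-3\rho)|\leq C\lambda^3\rho^{1-N\gamma}.
\]
Now \eqref{eq:main} follows from Proposition~\ref{prop:ineq} applied to $\nu'$ at $x=-3\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Here $0<\gamma<\frac12$. By \eqref{eq:Fasym} and the formula for $K_3$,
\[
K_3(\mu,-\rho)\sim\frac{(1-\gamma)(1-2\gamma)}{(m'\Gamma(1-\gamma))^3}\,\rho^{1-3\gamma},
\]
with a positive coefficient. Take $N=3$ and fix $\lambda$ so small that, for all small $\rho$, the first term on the right of \eqref{eq:main} is at most half of the left side. Then \eqref{eq:main} implies $v\leq C\rho^{1-\gamma}$.

Every small $\varepsilon>0$ has the form $\lambda^3\rho^\alpha$ with $\rho$ small. Hence, if $\varepsilon$ is small and $\varepsilon>D_\mu(v)$, then $v\leq C\varepsilon$ or $v\leq C\varepsilon^{(1-\gamma)/\alpha}$. As $v<1$ and $\alpha/(1-\gamma)\geq1$, we get $D_\mu(v)\geq cv^{\alpha/(1-\gamma)}$; this bound is trivial when $D_\mu(v)$ is not small. The exponent equals $1$ for $\alpha<1$ and $\alpha/(2-\alpha)$ for $\alpha>1$.
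\end{proof}

\section{The distributions $\mu(p,p)$}
In this section $p>2$ and $\mu=\mu(p,p)$.

\subsection{Free indecomposability of $\mu(p,p)$}
By \eqref{eq:edge}, Theorem~\ref{thm:general} applies with $\alpha=1+1/p$. So $\mu$ is freely indecomposable and
\[
D_\mu(v)\geq cv^{(p+1)/(p-1)}.
\]

\subsection{Semicircular factors near $\mu(p,p)$}
The matching upper bound comes from an exact identity.

\begin{prop}\label{prop:semicircle}
Let $p>2$, $0<b\leq1$, and let $\sigma$ be the centered semicircle law of variance $b^{p-1}/4$. Then there is $\nu\in\calP(\R)$ such that
\[
\mu(p,p)\boxplus\Pi(b^{p+1}\delta_{-1})=\nu\boxplus\sigma .
\]
\end{prop}

\begin{proof}
We apply Lemma~\ref{lem:factor} with $\theta_0=2\pi/(2p-1)<\pi$. Here $w=1/(B-1)$, so $\Im w<0$ on $U$. Since $\varphi_\sigma(w)=b^{p-1}/(4w)$, for $B=te^{i\theta}$ we get from \eqref{eq:poisson}
\[
Z=\frac{B^p}{B-1}-\frac{b^{p+1}}{B}-\frac{b^{p-1}}4(B-1),\qquad
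\Im Z=\Im z+\Bigl(\frac{b^{p+1}}{t^2}-\frac{b^{p-1}}4\Bigr)\Im B .
\]
For $\theta=0$ this vanishes. On the ray $\theta=\theta_0$ we have $p\theta_0=\pi+\theta_0/2$ and $(p-1)\theta_0=\pi-\theta_0/2$, so by \eqref{eq:im}
\[
\Im z=\frac{t^p(1+t)\sin(\theta_0/2)}{|B-1|^2}\geq\frac{t^{p-1}}{2(1+t)}\Im B\geq\frac{\min\{1,t^{p-1}\}}4\Im B .
\]
This gives $\Im Z\geq0$ for $t\geq b$. For $t\leq b$ we use $\Im z\geq0$ and $b^{p+1}/t^2\geq b^{p-1}$ instead.

It remains to choose the two arcs. By \eqref{eq:im}, uniformly in $0\leq\theta\leq\theta_0$, we have $|\Im z|\leq Ct^{p-1}\Im B$ for small $t$ and $\Im z\geq ct^{p-2}\Im B$ for large $t$. So $\Im Z\geq0$ on the arcs $t=t_0$ and $t=T$ if $t_0>0$ is small enough and $T$ is large enough.
\end{proof}

For small $v$ choose $b$ with $b^{p-1}/4=v$. Then $V(\sigma)=v$, and $V(\nu)\geq v$ by \eqref{eq:cofactor}. By \eqref{eq:rank},
\[
D_\mu(v)\leq b^{p+1}=(4v)^{(p+1)/(p-1)}.
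\]
This proves Theorem~\ref{thm:dist}(2).

\section{The distributions $\mu(p,r)$ with $r<p$}
In this section $\mu=\mu(p,r)$.

\subsection{Case I: $p/2<r<p$, or $p=1$ and $r<1/2$}
If $p/2<r<p$, then by \eqref{eq:edge} Theorem~\ref{thm:general} applies with $\alpha=r/p$, and $D_\mu(v)\geq cv$. The map $x\mapsto1-x$ takes $\mu(1,r)$ to $\mu(1,1-r)$ and does not change $D_\mu$. So the same bound holds for $p=1$, $r<1/2$.

Conversely, for small $v$ both $\nu_1=\mu$ and $\nu_2=(1-2v)\delta_0+2v\delta_1$ have truncated variance at least $v$, and \eqref{eq:BV} gives $D_\mu(v)\leq2v$. This proves Theorem~\ref{thm:dist}(1).

\subsection{Case II: $p>1$ and $p-1<r<p/2$}
We first construct a sector for Lemma~\ref{lem:factor}. It will also serve in Case~III, so for the moment we assume only $1<p<2$ and $p-1<r\leq p/2$. Put $q=p-r\in(\frac12,1)$, $\theta_0=\pi/q<2\pi$ and $t_0=0$. Then
\[
0<(1-q)\theta_0<\pi,\qquad0<(p-1)\theta_0<\pi,\qquad\pi<p\theta_0\leq2\pi ,
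\]
with $p\theta_0=2\pi$ only for $r=p/2$. By \eqref{eq:im}, for $t>0$ and $0<\theta\leq\theta_0$ we have $\Im w<0$ and
\[
J:=\frac{\Im z}{-\Im w}=t^r\,\frac{t\sin((p-1)\theta)-\sin(p\theta)}{t\sin((1-q)\theta)+\sin(q\theta)} .
\]
Since $\sin((p-1)\theta)\geq c\theta$, we can fix $T>1$ so large that $J\geq c$ on the arc $t=T$. On the ray $\theta=\theta_0$,
\begin{equation}\label{eq:J}
J=c_1t^r+c_2t^{r-1},\qquad c_1>0,\quad c_2\geq0,
\end{equation}
and $c_2>0$ if $r<p/2$.

The closed set $w(\overline U\setminus\{1\})$ meets $\R$ only in $(-\infty,0]\cup[w(T),\infty)$. It is therefore at a positive distance from $\eta:=w(T)/2$, and
\begin{equation}\label{eq:Isigma}
I_{\ell\delta_\eta}(w)\leq C\ell\qquad\text{on }\overline U\setminus\{1\}.
\end{equation}
For $\sigma=\Pi(\ell\delta_\eta)$ and $\tau=\Pi(\Lambda)$, formula \eqref{eq:poisson} gives, on the arc and on the ray,
\begin{equation}\label{eq:ImZ}
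\Im Z=|\Im w|\,\bigl(J+I_\Lambda(w)-I_{\ell\delta_\eta}(w)\bigr).
\end{equation}

\begin{prop}\label{prop:triangle}
Let $p>1$ and $p-1<r<p/2$. For all small $\ell>0$ we have $\mu(p,r)=\nu\boxplus\Pi(\ell\delta_\eta)$, where $\nu\in\calP(\R)$ is not a point mass.
\end{prop}

\begin{proof}
Since $c_2>0$ and $r<1$, we have $J\geq c$ on the ray as well as on the arc. Take $\Lambda=0$. By \eqref{eq:Isigma} and \eqref{eq:ImZ}, $\Im Z\geq0$ on both for small $\ell$. On $[0,T]\setminus\{1\}$ the function $Z$ is real. Now apply Lemma~\ref{lem:factor} and \eqref{eq:cofactor}.
\end{proof}

\subsection{Case III: $r=p/2$ and $1<p<2$}
Here \eqref{eq:hyp} holds with $\alpha=\gamma=\frac12$, just as for the Marchenko-Pastur law. The obstruction lies in the next term of the expansion at the origin. Put $s=2/p\in(1,2)$.

\begin{prop}\label{prop:critlower}
For $1<p<2$, $r=p/2$ and $\kappa>(p+2)/p$ there is $c_\kappa>0$ such that $D_\mu(v)\geq c_\kappa v^\kappa$ for $0<v<1$.
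\end{prop}

\begin{proof}
For $0<B<1$ let $u=B^{p/2}/(1-B)$. By \eqref{eq:param}, $F_\mu^{-1}(-u)=-u^2(1-B)$. From $u^s=B(1-B)^{-s}$ we get $B=\psi(u^s)$ for small $u$, with $\psi$ analytic at $0$, $\psi(0)=0$ and $\psi'(0)=1$. Hence
\[
F_\mu^{-1}(-u)=-u^2+u^2\psi(u^s)=-u^2+u^{2+s}+\cdots,
\]
and the series may be differentiated term by term. For $N\geq4$ the number
\[
m_N=(-1)^N(2+s)(1+s)\cdots(3+s-N)
\]
is positive, because exactly $N-4$ of the $N$ factors in parentheses are negative. Therefore
\[
K_N(\mu,-\rho)\sim m_N\,\rho^{1/p}\rho^{1-N/2},\qquad\rho\to0^+ .
\]

Apply Proposition~\ref{prop:lower} with $\lambda^3=c_3\rho^{1/p}$, so that $\varepsilon=c_3\rho^{1/2+1/p}$. If $c_3=c_3(p,N)$ is small, then the first term on the right of \eqref{eq:main} is at most half of the left side for all small $\rho$. Then \eqref{eq:main} gives $v^{N-2}\leq C\rho^{(N-2)/2-1/p}$. As in the proof of Theorem~\ref{thm:general} we conclude that
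\[
D_\mu(v)\geq cv^{\kappa_N},\qquad\kappa_N=\frac{p+2}{p-2/(N-2)} .
\]
Since $\kappa_N\to(p+2)/p$, it suffices to choose $N$ with $\kappa_N\leq\kappa$.
\end{proof}

\begin{prop}\label{prop:critupper}
For $1<p<2$ and $r=p/2$ we have $D_\mu(v)\leq Cv^{(p+2)/p}$ for all small $v$.
\end{prop}

\begin{proof}
We use the sector of Section~5.2. For small $b\in(0,\eta/2)$ take $\Lambda(\rmd x)=b^s\mathbf 1_{[0,2b]}(x)\,\rmd x$. The function
\[
\varphi_{\Pi(\Lambda)}(w)=b^sw\Bigl(w\log\frac{w}{w-2b}-2b\Bigr)
\]
is analytic off $[0,2b]$ and tends to $0$ as $w\to0$. So $Z$ is continuous on $\overline U\setminus\{1\}$ and real on $[0,T]\setminus\{1\}$.

On the ray $\theta=\theta_0$ put $u=t^{p/2}$. There $w=u/(1-B)$, and $J=c_1u$ by \eqref{eq:J}. If $u\geq b$, then $J\geq c_1b$. If $0<u\leq b$, then $|w-u|\leq Cu^{1+s}$. So the interval $|x-\Re w|\leq|\Im w|$ lies in $[u/2,2b]$, and integrating over it gives
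\[
I_\Lambda(w)\geq\frac{b^su^2}{4|\Im w|}\geq cb^su^{1-s}\geq cb .
\]
Thus $J+I_\Lambda(w)\geq cb$ on the ray, and also on the arc. By \eqref{eq:Isigma} and \eqref{eq:ImZ}, Lemma~\ref{lem:factor} applies with $\ell=c_4b$ for a small constant $c_4>0$, and
\[
\mu\boxplus\Pi(\Lambda)=\nu\boxplus\Pi(c_4b\,\delta_\eta).
\]
By Section~2.2 and \eqref{eq:cofactor}, both factors on the right have truncated variance at least $cb$. By \eqref{eq:rank} we get $D_\mu(cb)\leq2b^{1+s}$, and $1+s=(p+2)/p$.
\end{proof}

These two propositions complete the proof of Theorem~\ref{thm:dist}.

\subsection{The phase diagram}
\begin{proof}[Proof of Theorem~\ref{thm:class}]
In cases (1)--(3) we have shown that $D_\mu(v)>0$ for all $0<v<1$, so $\mu$ is freely indecomposable. The remaining parameters are of four kinds.
\begin{itemize}
\item For $(p,r)=(1,1)$ the measure is a point mass.
\item For $1<p=r\leq2$ and for $r\leq\min\{p/2,p-1\}$ it is freely infinitely divisible by Proposition~\ref{prop:MSU}, hence freely decomposable.
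\item For $(p,r)=(1,\frac12)$ it is the arcsine law $(\frac12\delta_0+\frac12\delta_{1/2})^{\boxplus2}$.
\item For $p>1$ and $p-1<r<p/2$ it is freely decomposable by Proposition~\ref{prop:triangle}.\qedhere
\end{itemize}
\end{proof}

For every fixed $p>1$, decomposability is therefore lost as $r\in(0,p)$ crosses $p/2$. The critical measure $\mu(p,p/2)$ is itself decomposable for $p=1$ and for $p\geq2$, but for no $p$ in between. For $1<p<2$ we have found the limit of $\log D_{\mu(p,p/2)}(v)/\log v$ as $v\to0$, namely $(p+2)/p$. We have not determined the exact order of $D_{\mu(p,p/2)}(v)$, which may involve a logarithmic factor.

\end{document}
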